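# An approximability dichotomy for minimum-similarity diversification with radial kernels, under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-similarity diversification asks for $k$ items that minimize the sum of their pairwise similarities plus a non-negative relevance loss. For positive semidefinite similarities, the known guarantees carry an additive error of order $k$, which can far exceed the optimum. We study the price of reducing this error to $\eta k$ for radial similarities, that is, continuous functions of the Euclidean distance that are positive semidefinite in all dimensions. The dimension and $k$ are part of the input.

The answer depends on the tail of the kernel. If it decays more slowly than every Gaussian, as the Laplace, Matérn and rational quadratic kernels do, then for each fixed $\epsilon>0$ local search finds a solution of cost at most $(1+\epsilon)OPT+\epsilon k$ in polynomial time. For every other radial kernel, including the Gaussian, the Exponential Time Hypothesis (ETH) rules out even $\eta^{-1/14}OPT+\eta k$ for all small fixed $\eta$. A polynomial price also suffices: for every radial kernel, greedy selection achieves $\mathcal O(\eta^{-3}\log^2(2/\eta))\,OPT+\eta k$. The lower bound rests on constraint satisfaction instances that remain hard to approximate on bounded-degree graphs that are spread thinly in Euclidean space.

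**Keywords** Diversification · Radial kernels · Local search · Hardness of approximation · Coarse embeddings

## 1 Introduction

This paper is about choosing $k$ relevant items that resemble each other as little as possible. Ordozgoiti et al. (2022) formalized the task as MinSumSim, the minimization of total relevance loss plus total pairwise similarity. They showed that no multiplicative approximation is possible unless P = NP. For positive semidefinite similarities with values in $[0,1]$, they obtained cost $1.73(1+\epsilon)(OPT+k)$ by rounding a convex program. They asked whether this guarantee can be improved, and whether natural minimization objectives admit multiplicative guarantees.

*The additive term.* The main weakness of the guarantee is the term $k$. It is as large as the cost of returning every result together with an exact duplicate.

**Example 1** Take $k$ equidistant, far-apart locations with $m$ identical items at each, the Gaussian kernel, and no relevance loss. Then $OPT$ is close to $0$. The uniform vector is optimal for the convex program, and independent rounding conditioned on feasibility turns it into a uniformly random $k$-set. Its expected cost is at least $k(k-1)(m-1)/(km-1)$, which tends to $k-1$ as $m$ grows.

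Call a solution an *$(\alpha,\eta)$-approximation* if its cost is at most $\alpha\,OPT+\eta k$. Our question is the following: *for which similarities can $\eta$ be made arbitrarily small, and at what price in $\alpha$?*

For cosine similarity no price suffices unless P = NP (Proposition 1). We answer the question for radial (RBF) kernels that are valid in all dimensions, another of the families that motivated MinSumSim. Under ETH they split into two classes. In particular, $e^{-\|x-y\|^{a}}$ admits a $(1+\epsilon,\epsilon)$-approximation for every $0<a<2$ and every $\epsilon>0$, and this fails for $a=2$.

**Contributions** For a fixed radial kernel, non-negative relevance losses and unrestricted dimension, we prove the following.

- If the kernel decays more slowly than every Gaussian, local search with swaps of constant size is a polynomial-time $(1+\epsilon,\epsilon)$-approximation (Theorem 1). The swap size depends only on the kernel and $\epsilon$, although our bound on it is very large.
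- For every other radial kernel, assuming ETH, there is no polynomial-time $(\eta^{-1/14},\eta)$-approximation for small fixed $\eta$ (Theorem 2).
- For every radial kernel, greedy selection is an $(\mathcal O(\eta^{-3}\log^2(2/\eta)),\eta)$-approximation for all $\eta\in(0,1]$ at once (Theorem 3).
- Suppose self-similarities are included in the objective. Then, assuming ETH, a purely multiplicative polynomial-time approximation scheme (PTAS) exists exactly for the first class of kernels (Corollary 1).

Section 2 reviews earlier work and Sect. 3 defines the problem. Sections 4, 5 and 6 treat local search, hardness and greedy selection, and Sect. 7 concludes.

## 2 Related work

*Diversification and energy minimization.* The closest work is that of Ordozgoiti et al. (2022). Rounding their convex program by the method of Srinivasan (2001) gives expected cost at most $OPT+k$, which keeps the additive term. Cevallos et al. (2016, 2017) give approximation schemes for maximizing a sum of negative-type distances. Applied to the distance $1-\sigma$, their guarantees allow an error of order at least $k$ in our objective.

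For the singular Riesz kernels, subset selection is NP-hard in general metrics (Emmerich et al. 2026). In fixed dimension it has an approximation scheme with running time exponential in $k$ (Emmerich and Atta 2026). Greedy methods have been analyzed for distance maximization (Borodin et al. 2017) and for asymptotic energy on a fixed compact set (López García and Saff 2010). The matching in our greedy analysis resembles the projections that Grinberg and Petrov (2021) use for ultrametrics.

*Local search.* Cutting the union of a local and a global optimum into small pieces is a method of Mustafa and Ray (2010) and Chan and Har-Peled (2012). For clustering in low dimension, Cohen-Addad et al. (2016) and Friggstad et al. (2016) regroup the pieces to respect a cardinality constraint. We follow this outline, with the tail of the kernel replacing the bound on the dimension. We use positive semidefiniteness much as Cevallos et al. (2017) use negative type. Our random partition applies correlated sampling (Broder 1997; Kleinberg and Tardos 2002) to Gaussians, and is close to the ball carving of Andoni and Indyk (2006).

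*Coarse geometry.* Our threshold has a counterpart in group theory. Guentner and Kaminker (2004) showed that a finitely generated group with Hilbert space compression above $1/2$ has property A, a weak form of amenability. Arzhantseva et al. (2012) used $\mathbb Z_2$-homology covers to build bounded-degree graphs that embed coarsely in Hilbert space and lack property A. Ostrovskii (2012) applied these covers to graphs of large girth to obtain embeddings into $\ell_1$. We use their graphs and prove the estimates we need.

*Hardness.* We start from a theorem of Dinur and Manurangsi (2018). Our reduction has the layout of grid tiling (Marx 2007). It enforces consistency through expansion, as in Papadimitriou and Yannakakis (1991).

## 3 Problem statement

*Notation.* Items are vectors in $\mathbb R^d$, and two items may have the same vector. For a kernel $K$ and a set of items $U$ we write $E_K(U)=\sum_{x,y\in U}K(x,y)$. This sum is over ordered pairs and includes $x=y$. Logarithms are natural. The proofs of Proposition 1 and Lemmas 1, 4 and 6 are deferred to the appendix.

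A *radial similarity* is a function $\sigma(x,y)=g(\|x-y\|^2)$, with $g$ continuous and $g(0)=1$, that is positive semidefinite on $\mathbb R^d$ for every $d$. By a theorem of Schoenberg (1938), this holds exactly when
$$g(u)=\int_{[0,\infty)}e^{-tu}\,d\nu(t)$$
for a probability measure $\nu$. Let $t_0$ be the least point of the support of $\nu$. For all $t,u,u'\ge0$ we have
$$g(u)\ge \nu[0,t]\,e^{-tu},\qquad g(u+u')\le e^{-t_0u'}g(u).\tag{1}$$
It follows that $t_0=\lim_{u\to\infty}u^{-1}\log(1/g(u))$.

**Definition 1** A radial similarity has *Gaussian tails* if $t_0>0$, and *heavier tails* if $t_0=0$.

The Laplace, Matérn and rational quadratic kernels have heavier tails. Finite mixtures of Gaussians have Gaussian tails.

**Problem 1 (MinSumSim)** Given $n$ items, a loss $c(x)\ge0$ for each item, and an integer $k\le n$, find a set $S$ of $k$ items that minimizes
$$\operatorname{cost}(S)=\sum_{x\in S}c(x)+\sum_{x\in S}\ \sum_{y\in S\setminus\{x\}}\sigma(x,y).$$

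We write $c(S)$ for the first sum and $OPT$ for the minimum. The objective with self-similarities included is
$$F(S)=c(S)+E_\sigma(S)=\operatorname{cost}(S)+k.$$

The function $g$ is fixed, while $d$ and $k$ belong to the input. We describe our algorithms with exact similarity values. For statements about polynomial time we assume that $g$ can be evaluated to inverse-polynomial accuracy in polynomial time. The resulting errors are absorbed by the additive terms.

Neither the additive term nor the restriction on the similarity can simply be dropped.

**Proposition 1** *Suppose P ≠ NP. For the Laplace kernel $e^{-\|x-y\|}$ there is no polynomial-time $(\alpha,0)$-approximation for any constant $\alpha$. For cosine similarity of non-negative vectors, there is $\eta>0$ such that no polynomial-time $(\alpha,\eta)$-approximation exists for any $\alpha$.*

We will twice use a factorization of the Gaussian kernel. For $t>0$, let $\phi_x(z)\propto e^{-2t\|z-x\|^2}$ be the square root of the density of $\mathcal N(x,I/(8t))$. Then
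$$\phi_x\phi_y=e^{-t\|x-y\|^2}\phi_{(x+y)/2}^2,\qquad\text{so}\qquad\int\phi_x\phi_y=e^{-t\|x-y\|^2}.\tag{2}$$

## 4 Local search and analysis

The procedure LocalSearch$(p,\zeta)$ starts from the $k$ items of least loss. While exchanging at most $p$ selected items for equally many others lowers the cost by more than $\zeta$, it performs such an exchange. The initial cost is at most $OPT+k^2$, so there are at most $k^2/\zeta$ exchanges. Each takes time $n^{\mathcal O(p)}$ once the similarities are known.

*Outline of the analysis.*

- Section 4.1 bounds the error of a local optimum by a quantity we call the defect of a partition.
- Section 4.2 constructs partitions with small parts and small defect.
- Section 4.3 derives the guarantee.

### 4.1 Analysis of local optima

Let $S$ be the output, let $T$ be optimal, and put $V=S\triangle T$. Give each $x\in V$ a sign $\delta_x$, equal to $+1$ on $T\setminus S$ and $-1$ on $S\setminus T$. A set is *balanced* if its signs sum to zero. A partition is balanced if all its parts are.

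For a kernel $K$, let $Q_K(U)=\sum_{x,y\in U}\delta_x\delta_yK(x,y)$. The *defect* of a partition $\mathcal P$ of $V$ is
$$D_K(\mathcal P)=\sum_{P\in\mathcal P}Q_K(P)-Q_K(V)=-\sum_{(x,y)\text{ in different parts}}\delta_x\delta_yK(x,y).$$

For $U\subseteq V$, expanding the quadratic form gives
$$F(S\triangle U)-F(S)=\sum_{x\in U}\delta_x\Big(c(x)+2\sum_{y\in S}\sigma(x,y)\Big)+Q_\sigma(U).$$
Suppose $\mathcal P$ is balanced and its parts have size at most $p$. Each part is then an allowed exchange, and there are at most $k$ parts. Summing over them yields
$$-\zeta k\le\sum_{P\in\mathcal P}\big(F(S\triangle P)-F(S)\big)=F(T)-F(S)+D_\sigma(\mathcal P).\tag{3}$$

### 4.2 Bounding the defect

Throughout this subsection $\sigma$ has heavier tails, so $\nu[0,t]>0$ for all $t>0$. The set $V$ is any finite balanced set of signed items, and $\mathcal E=E_\sigma(V)\ge|V|$.

For an interval $J$, let $K_J(x,y)=\int_Je^{-t\|x-y\|^2}d\nu(t)$. This kernel is positive semidefinite, with values in $[0,\nu(J)]$. If the parts of $\mathcal P$ have size at most $p$, then
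$$D_{K_J}(\mathcal P)\le E_{K_J}(V)\qquad\text{and}\qquad D_{K_J}(\mathcal P)\le\nu(J)\,p\,|V|.\tag{4}$$
The first bound holds term by term, and the second uses $Q_{K_J}(V)\ge0$. Neither needs balance, so both apply to any subset of $V$ with the induced partition.

**Lemma 1** *For every $\tau>0$ there is a random partition of $V$ into clusters such that two items at distance $r$ share a cluster with probability at most $e^{-\tau r^2}$, and are separated with probability at most $3\sqrt\tau\,r$.*

We first treat the short-range part of the kernel.

**Lemma 2** *For all $b>0$ and $\epsilon\in(0,1]$ there is a number $p(b,\epsilon)$, independent of $V$ and $d$, such that $V$ has a balanced partition $\mathcal P$ with parts of size at most $p(b,\epsilon)$ and $D_{K_{(b,\infty)}}(\mathcal P)\le3\epsilon\mathcal E$.*

**Proof** Write $K=K_{(b,\infty)}$.

*Clusters.* For items $x,y$ at distance $r$, (1) gives
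$$rK(x,y)\le re^{-br^2}\le\frac{e^{-br^2/2}}{\sqrt b}\le\frac{\sigma(x,y)}{\sqrt b\,\nu[0,b/2]}.$$
Apply Lemma 1 with $\tau$ defined by $9\sqrt{\tau/b}=\epsilon\,\nu[0,b/2]$. The expected sum of $K$ over separated pairs is at most $\epsilon\mathcal E/3$. By (1) again, the expected sum of the squared cluster sizes is at most $\mathcal E/\nu[0,\tau]$.

Put $M=3/\nu[0,\tau]$. By Markov's inequality, some clustering satisfies both
$$\sum_{(x,y)\text{ in different clusters}}K(x,y)\le\epsilon\mathcal E\qquad\text{and}\qquad\sum_C|C|^2\le M\mathcal E.\tag{5}$$

*A gap in the cluster sizes.* Let $q_0=1$ and $q_{i+1}=\lceil3Mq_i^2/\epsilon\rceil$. Since $\sum_CE_K(C)\le\mathcal E$, some $i<\lceil1/\epsilon\rceil$ satisfies
$$\sum_{C:\ q_i<|C|\le q_{i+1}}E_K(C)\le\epsilon\mathcal E.\tag{6}$$
Put $q=q_i$. Keep the clusters of size at most $q$, break all others into singletons, and call the resulting sets *blocks*.

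*Balancing.* The signs in a block sum to an integer in $[-q,q]$, and these integers add up to zero. If there are at most $2q+1$ blocks, let them form one part.

Otherwise list the blocks one at a time. Whenever the running total is non-zero, take next a block whose sum has the opposite sign. The total stays in $[-q,q]$, so two of its first $2q+2$ values coincide. The blocks listed between these two moments form a balanced part with at most $2q+1$ blocks. Remove them and repeat. This produces a balanced partition $\mathcal P$ with parts of size at most $3q^2\le p(b,\epsilon):=3q_{\lceil1/\epsilon\rceil}^2$.

*The defect.* We split the pairs separated by $\mathcal P$ as follows.

- Pairs in different clusters contribute at most $\epsilon\mathcal E$, by (5).
- Clusters of size at most $q$ contain no separated pair.
- Clusters with $q<|C|\le q_{i+1}$ contribute at most $\epsilon\mathcal E$, by (6).
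- A larger cluster contributes at most $3q^2|C|\le3q^2|C|^2/q_{i+1}$, by the second bound in (4). By (5), these terms sum to at most $\epsilon\mathcal E$.

The total is at most $3\epsilon\mathcal E$. □

The long-range part of the kernel may carry almost all of $\mathcal E$, and no partition into small parts need capture it. We control it through its small diagonal.

**Lemma 3** *For every $\zeta\in(0,1]$ there is a number $p$, depending only on $g$ and $\zeta$, such that $V$ has a balanced partition $\mathcal P$ with parts of size at most $p$ and $D_\sigma(\mathcal P)\le\zeta\mathcal E$.*

**Proof** Let $\epsilon=\zeta/5$ and $b_0=1$. Since $\nu(0,b]\to0$ as $b\to0$, we can choose $0<b_{i+1}<b_i$ with
$$\nu(0,b_{i+1}]\cdot p(b_i,\epsilon)\le\epsilon.$$
Let $p$ be the largest $p(b_i,\epsilon)$ with $i<\lceil1/\epsilon\rceil$. These choices do not depend on $V$.

The intervals $(b_{i+1},b_i]$ are disjoint. Hence one with $i<\lceil1/\epsilon\rceil$, say $(a,b]$, satisfies $E_{K_{(a,b]}}(V)\le\epsilon\mathcal E$. Take $\mathcal P$ from Lemma 2 for this $b$, and write
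$$\sigma=K_{\{0\}}+K_{(0,a]}+K_{(a,b]}+K_{(b,\infty)}.$$
The defect is linear in the kernel. The first kernel is constant, so its defect is zero by balance. By (4), the second has defect at most $\epsilon|V|\le\epsilon\mathcal E$, and the third at most $\epsilon\mathcal E$. The fourth has defect at most $3\epsilon\mathcal E$. □

### 4.3 Approximation guarantee

**Theorem 1** *Let $\sigma$ be a radial similarity with heavier tails, and let $\epsilon\in(0,1]$. There is a number $p$, depending only on $g$ and $\epsilon$, such that in every dimension LocalSearch$(p,\epsilon/7)$ returns a set $S$ with*
$$\operatorname{cost}(S)\le(1+\epsilon)\,OPT+\epsilon k.$$

**Proof** Apply Lemma 3 with $\zeta=\epsilon/7$ to $V=S\triangle T$. Positive semidefiniteness and non-negativity give
$$\mathcal E\le2E_\sigma(S\setminus T)+2E_\sigma(T\setminus S)\le2F(S)+2F(T).$$
Also $k\le F(T)$. Therefore (3) implies $(1-2\zeta)F(S)\le(1+3\zeta)F(T)$. Since $\zeta\le1/7$, we get $F(S)\le(1+\epsilon)F(T)$. Subtracting $k$ proves the claim. □

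## 5 Hardness for Gaussian tails

We reduce from constraint satisfaction. An instance $\Gamma$ has variables $1,\dots,\ell$, an alphabet $\Sigma$, and a constraint $\Gamma_{ij}\subseteq\Sigma^2$ for all $i\ne j$, where $\Gamma_{ji}$ is the transpose of $\Gamma_{ij}$. Its value $\operatorname{val}(\Gamma)$ is the largest fraction of constraints that one assignment satisfies. ETH states that, for some $\delta>0$, 3-SAT with $m$ clauses cannot be decided in time $\mathcal O(2^{\delta m})$.

**Fact 1** (Dinur and Manurangsi 2018, Theorem 1) *Assuming ETH, for every constant $\rho>0$, no polynomial-time algorithm distinguishes $\operatorname{val}(\Gamma)=1$ from $\operatorname{val}(\Gamma)<2^{(\log_2\ell)^{1/2+\rho}}/\ell$.*

Instances with bounded $\ell$ can be solved by enumeration. We therefore assume that $\ell$ is large, and use only the gap between $1$ and $\ell^{-1/2}$. We also assume that no constraint is empty, since otherwise $\operatorname{val}(\Gamma)<1$.

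### 5.1 A thinly spread graph

We will make many copies of each variable and compare them along the edges of a graph. An expander would be the usual choice. However, a Euclidean embedding of an expander with short edges places a constant fraction of all pairs at bounded distance, and their similarities would hide the gap. We use a graph for which expansion is required only of polynomially small sets.

Below, $|u-v|$ denotes Hamming distance. A subset of a binary cube is viewed as a graph, with edges between points at distance one.

**Lemma 4** *There is an absolute constant $\beta>0$ with the following property. For all large $\ell$, one can construct in time polynomial in $\ell$ a subset $X$ of a binary cube, of size $N$ with $\ell\le N\le\ell^{\mathcal O(1)}$, such that:*

1. *$X$ is 6-regular;*
2. *$\sum_{v\in X}e^{-5|u-v|}\le4$ for every $u\in X$;*
3. *at least $\beta|A|$ edges leave each $A\subseteq X$ with $|A|\le N\ell^{-1/8}$.*

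### 5.2 The reduction

Assign a variable $i(u)$ to each $u\in X$, using every variable at least once and at most $2N/\ell$ times. Put $\Gamma_{ii}=\Sigma^2$ and $k=N^2$.

A *cell* is a pair $(u,v)\in X\times X$. It lies in row $u$ and column $v$. The cells form a 12-regular subgraph of a cube, and each row and each column is a copy of $X$.

The cell $(u,v)$ contains one item for each $(a,b)\in\Gamma_{i(u)i(v)}$. This item *shows* the label $a$ on the six row edges at its cell, and $b$ on the six column edges. Two distinct items *conflict* if they share a cell, or if their cells are joined by an edge on which they show different labels.

**Lemma 5** *Let $\epsilon_0=\beta/104$. If $\operatorname{val}(\Gamma)=1$, some choice of one item per cell has no conflicts. If $\operatorname{val}(\Gamma)<\ell^{-1/2}$, every set of $k$ items has more than $\epsilon_0k$ unordered conflicting pairs.*

**Proof** Given a satisfying assignment $\psi$, choose $(\psi(i(u)),\psi(i(v)))$ in cell $(u,v)$. There are no conflicts.

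Now suppose that some set of $k$ items has at most $\epsilon_0k$ conflicts. There are $k$ cells, so the number of empty cells is at most the number of conflicts inside cells. Keep one item in each non-empty cell, and put an arbitrary item in each empty cell. At most $13\epsilon_0k$ edges are then shown two different labels.

Call a label *frequent* in a row or column if more than $N\ell^{-1/8}$ of its cells show that label along it. Apply Lemma 4(3) to the set of cells showing each infrequent label in each row and column. An edge leaves at most two of these sets. Hence at most $26\epsilon_0k/\beta=k/4$ cells have an infrequent row label or column label.

At most $2k/\ell\le k/4$ cells have $i(u)=i(v)$. So at least $N^2/2$ cells are *good*, meaning that both their labels are frequent and $i(u)\ne i(v)$.

Let $\Lambda_u$ be the set of labels that are frequent in row $u$ or in column $u$. Then $|\Lambda_u|\le2\ell^{1/8}$. Independently for each variable $i$, choose a uniform $u$ with $i(u)=i$, and assign to $i$ a uniform element of $\Lambda_u$. If $\Lambda_u$ is empty, assign any label.

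For a good cell $(u,v)$, consider the event that $u$, $v$ and the two labels of the cell are all chosen. It has probability at least $(\ell/2N)^2/(4\ell^{1/4})$, and it implies that $\Gamma_{i(u)i(v)}$ is satisfied. Distinct cells with the same ordered pair of variables give disjoint events. The expected number of satisfied ordered pairs is therefore at least
$$\frac{N^2}{2}\cdot\frac{\ell^2}{4N^2}\cdot\frac1{4\ell^{1/4}}=\frac{\ell^{7/4}}{32}.$$
Thus $\operatorname{val}(\Gamma)\ge\ell^{-1/4}/32$, which exceeds $\ell^{-1/2}$ for large $\ell$. □

We now turn items into vectors. Orient the edges between cells arbitrarily, and create a coordinate $(e,a)$ for every edge $e$ and label $a$. For an item in cell $w$, define a vector $\xi$ as follows. If the item shows $a$ on $e$, coordinate $(e,a)$ is $+1$ when $e$ leaves $w$ and $-1$ when $e$ enters $w$. All other coordinates are zero.

Thus $\|\xi\|^2=12$. Items in the same cell have $\langle\xi,\xi'\rangle\ge0$. Items in different cells have $\langle\xi,\xi'\rangle=-1$ if they show the same label on a common edge, and $\langle\xi,\xi'\rangle=0$ otherwise.

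Regard $w$ as a binary vector, and represent the item by $R\cdot(w,w,\xi)$ for a positive integer $R$. The squared distances are as follows.

| Pair of items | Squared distance |
|---|---|
| same cell | at most $24R^2$ |
| adjacent cells, conflicting | $26R^2$ |
| adjacent cells, not conflicting | $28R^2$ |
| cells at Hamming distance $j\ge2$ | $(28+2(j-2))R^2$ |

### 5.3 The lower bound

**Theorem 2** *Let $\sigma$ be a radial similarity with Gaussian tails, and assume ETH. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$, MinSumSim has no polynomial-time $(\eta^{-1/14},\eta)$-approximation. This holds even for integer vectors and $c=0$.*

**Proof** Let $R$ be the largest integer with $\eta\le\epsilon_0g(26R^2)$, and put $\kappa=g(26R^2)$. This integer does not depend on $\Gamma$. As $\eta\to0$, we have $R\to\infty$ and $\log(1/\eta)=(26t_0+o(1))R^2$. Hence $e^{-2t_0R^2}=\eta^{1/13+o(1)}$. For all small $\eta$ it follows that
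$$2t_0R^2\ge5\qquad\text{and}\qquad16e^{10}\,e^{-2t_0R^2}\eta^{-1/14}\le\epsilon_0.\tag{7}$$

Suppose $\operatorname{val}(\Gamma)=1$, and take the conflict-free set from Lemma 5. By (1) and (7), two of its items whose cells are at distance $j\ge1$ have similarity at most $g(28R^2)e^{-5(j-2)}$. Applying Lemma 4(2) to both factors of $X\times X$ gives
$$OPT\le16e^{10}g(28R^2)\,k\le16e^{10}e^{-2t_0R^2}\kappa k.$$

An $(\eta^{-1/14},\eta)$-approximation therefore has cost at most $2\epsilon_0\kappa k$. Each unordered conflicting pair costs at least $2\kappa$, so this solution has at most $\epsilon_0k$ conflicts. By Lemma 5, no such set exists when $\operatorname{val}(\Gamma)<\ell^{-1/2}$.

The construction takes polynomial time. Counting the conflicts in the output would thus contradict Fact 1. □

## 6 Greedy selection for all radial similarities

We now show that a price polynomial in $1/\eta$ always suffices. The procedure Greedy picks $x_1,\dots,x_k$ in order. At step $j$ it takes an unselected item $x$ that minimizes
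$$c(x)+2\sum_{i<j}\sigma(x_i,x),$$
breaking ties arbitrarily. It evaluates $\mathcal O(nk)$ similarities.

The difficulty in high dimension is that many tiny similarities can have a large sum. The next lemma shows that, between two sets, this forces similarity within the sets.

**Lemma 6** *Let $K(x,y)=e^{-t\|x-y\|^2}$ with $t\ge0$. Let $\theta\in(0,1/2]$ and $L=8\sqrt{\log(1/\theta)}$. Any two sets $S,T$ of $k$ items satisfy*
$$\sum_{\substack{x\in S,\ y\in T\\K(x,y)\le\theta}}K(x,y)\le2L\theta\,E_K(S)+\frac{L}{4\theta^3}\big(E_K(T)-k\big).$$

**Theorem 3** *There is an absolute constant $C$ such that, for every radial similarity, every dimension and every $\eta\in(0,1]$, the output $S$ of Greedy satisfies*
$$\operatorname{cost}(S)\le C\eta^{-3}\log^2(2/\eta)\,OPT+\eta k.$$

**Proof** Order an optimal set $T$ as follows. For $i=1,\dots,k$, let $y_i$ be a nearest item to $x_i$ in $T\setminus\{y_1,\dots,y_{i-1}\}$, taking $y_i=x_i$ whenever possible.

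For $i<j$ we then have $y_j\ne x_i$. So $y_j$ is available to Greedy at step $j$, and
$$\operatorname{cost}(S)\le c(T)+2\sum_{i<j}\sigma(x_i,y_j).\tag{8}$$
For $i<j$ we also have $\|x_i-y_i\|\le\|x_i-y_j\|$, and hence $\|y_i-y_j\|\le2\|x_i-y_j\|$.

Let $K$, $\theta$ and $L$ be as in Lemma 6. If $i<j$ and $K(x_i,y_j)>\theta$, then
$$K(y_i,y_j)\ge K(x_i,y_j)^4\ge\theta^3K(x_i,y_j).$$
Lemma 6 bounds the remaining pairs. Since $L\ge2$, we obtain
$$2\sum_{i<j}K(x_i,y_j)\le4L\theta\,E_K(S)+L\theta^{-3}\big(E_K(T)-k\big).$$

The orderings do not depend on $t$, so we may integrate this inequality against $\nu$. Together with (8), it gives
$$\operatorname{cost}(S)\le4L\theta\,(\operatorname{cost}(S)+k)+L\theta^{-3}OPT.$$
By continuity there is $\theta\in(0,1/2]$ with $8L\theta=\eta$. For this choice,
$$\operatorname{cost}(S)\le\eta k+2L\theta^{-3}OPT=\eta k+1024\,L^4\eta^{-3}OPT.$$
Finally, $\eta=\mathcal O(\sqrt\theta)$, so $L^4=\mathcal O(\log^2(2/\eta))$. □

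Let $\alpha_\sigma(\eta)$ be the infimum of those $\alpha\ge1$ for which a polynomial-time $(\alpha,\eta)$-approximation exists.

**Corollary 1** *Let $\sigma$ be a radial similarity.*

1. *If $\sigma$ has heavier tails, then $\alpha_\sigma(\eta)=1$ for all $\eta>0$, and minimizing $F$ admits a PTAS.*
2. *If $\sigma$ has Gaussian tails and ETH holds, then $\alpha_\sigma(\eta)=(1/\eta)^{\Theta(1)}$ as $\eta\to0$, and minimizing $F$ admits no PTAS, even when $c=0$.*

**Proof** A $(1+\epsilon)$-approximation for $F$ is the same as a $(1+\epsilon,\epsilon)$-approximation for the cost. Now apply Theorems 1–3. □

When $c=0$, the quantity $k^2/F(S)$ is the order-two diversity of Leinster and Cobbold (2012) for the uniform distribution on $S$. Under ETH, maximizing this diversity over $k$-sets therefore has a PTAS exactly for the radial similarities with heavier tails.

## 7 Conclusions

For radial similarities, the additive error $k$ in minimum-similarity diversification can always be reduced to $\eta k$. The multiplicative price is arbitrarily close to one when the tails are heavier than Gaussian. Under ETH, it is polynomial in $1/\eta$ otherwise.

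Three questions remain open. For Gaussian tails, we only locate the exponent of $1/\eta$ between $1/14$ and $3$. Our lower bound uses ETH, and we do not know whether P ≠ NP suffices. Finally, the swap size in Theorem 1 comes from two pigeonhole arguments and is far too large for practice, so sharper bounds for the Laplace and Matérn kernels would be useful.

## Appendix

**Proof of Proposition 1** Map each vertex of a cubic graph on $n$ vertices to its edge-incidence vector. Adjacent vertices are at distance $2$, and all other pairs are at distance $\sqrt6$.

After scaling by $n$, the Laplace similarities are $e^{-2n}$ and $e^{-\sqrt6n}$. For large $n$, a constant-factor approximation must return an independent $k$-set whenever one exists.

The cosine similarities are $1/3$ and $0$. If an independent $k$-set exists, then $OPT=0$. An $(\alpha,\eta)$-approximation then spans at most $3\eta k/2$ edges, so it yields an independent set of size at least $(1-3\eta/2)k$.

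Both claims follow because maximum independent set is APX-hard in cubic graphs (Alimonti and Kann 2000). □

**Proof of Lemma 1** Take $t=\tau$ in (2), and let $B_x=\{(z,h):0<h<\phi_x(z)^2\}$. This set has volume one. Draw independent uniform points from $\bigcup_{x\in V}B_x$. Label $x$ by the first point that falls in $B_x$, and let items with equal labels form a cluster.

For $x,y$ at distance $r$, put $\omega=\int\min(\phi_x^2,\phi_y^2)$. The labels agree exactly when the first point in $B_x\cup B_y$ lies in $B_x\cap B_y$. This has probability
$$\frac{\omega}{2-\omega}\le\omega\le\int\phi_x\phi_y=e^{-\tau r^2}.$$
The complementary probability is at most
$$2-2\omega=\int|\phi_x^2-\phi_y^2|\le\|\phi_x-\phi_y\|_2\,\|\phi_x+\phi_y\|_2=2\sqrt{1-e^{-2\tau r^2}}\le3\sqrt\tau\,r.\qquad\square$$

**Proof of Lemma 4** Let $q\equiv1\pmod4$ be a large prime. Lubotzky et al. (1988) construct an explicit connected 6-regular graph $G$ on $m$ vertices, where $m$ is $q(q^2-1)$ or half of it. Its girth is at least $\frac23\log_5m$, and its second largest adjacency eigenvalue is at most $2\sqrt5<5$. By the prime number theorem for progressions, we can arrange $\log_2\ell\le m=\mathcal O(\log\ell)$.

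*Construction.* Identify sets of edges of $G$ with vectors in $\mathbb F_2^{3m}$. Let $\partial z$ be the sum of the vertices of odd degree in $z$, taken formally over $\mathbb F_2$. The cycle space $Z=\ker\partial$ has dimension $2m+1$. Fix a vertex $v_0$ and let
$$X=\{z:\ \partial z=v_0+v\text{ for some vertex }v\}.$$
Write $\pi(z)=v$. This is the $\mathbb Z_2$-homology cover of $G$.

Each fibre of $\pi$ is a coset of $Z$, so $N=m2^{2m+1}$. We can list $X$ in time $2^{\mathcal O(m)}=\ell^{\mathcal O(1)}$. For $z\in X$ and an edge $e$, we have $z+e\in X$ exactly when $e$ is incident to $\pi(z)$. This proves property 1.

*Property 2.* For $z,z'\in X$, the set $z+z'$ is an edge-disjoint union of cycles and one possibly empty path starting at $\pi(z)$. There are at most $6^j$ such paths of length $j$, and at most $m6^j$ cycles of length $j$.

Put $a=6e^{-5}<5^{-3/2}$. The girth bound gives $ma^{\operatorname{girth}(G)}\le1$. Therefore
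$$\sum_{z'\in X}e^{-5|z-z'|}\le\frac1{1-a}\prod_{\text{cycles }C}\big(1+e^{-5|C|}\big)\le\frac1{1-a}\exp\Big(\frac1{1-a}\Big)<4.$$

*Property 3.* We first show that the Laplacian of $X$ has few eigenvalues below a small absolute constant $\mu\le1/4$, to be fixed below.

Translations by $Z$ are automorphisms of $X$. The functions on $X$ therefore split into orthogonal, Laplacian-invariant spaces
$$U_s=\{z\mapsto(-1)^{s\cdot z}f(\pi(z))\ :\ f\in\mathbb R^m\},$$
one for each class of $s\in\mathbb F_2^{3m}$ modulo the cut space $Z^\perp$. The Rayleigh quotient on $U_s$ is
$$\frac{\sum_{uv\in E(G)}\big(f(u)-(-1)^{s_{uv}}f(v)\big)^2}{\sum_vf(v)^2}.$$

Suppose this quotient is below $\mu$, and normalize so that $\sum_vf(v)^2=m$. Replace $f$ by $|f|$, and add to $s$ the cut defined by $\{f<0\}$. This changes neither the quotient nor the class of $s$, so we may assume $f\ge0$.

Then $\sum_{uv}(f(u)-f(v))^2\le\mu m$. The spectral gap of $G$ exceeds one, so the mean $\bar f$ satisfies $\sum_v(f(v)-\bar f)^2\le\mu m$. It follows that $\bar f\ge\sqrt{1-\mu}\ge3/4$, and that at most $16\mu m$ vertices have $f(v)<1/2$.

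An edge with $s_{uv}=1$ either touches one of these vertices or contributes at least $1$ to the numerator. Hence $s$ has weight at most $97\mu m$. Since $m=\mathcal O(\log\ell)$, we can fix $\mu$ so that at most $\ell^{1/16}$ vectors have such small weight.

Let $\Pi$ be the orthogonal projection onto the eigenspaces with eigenvalue below $\mu$. We have shown that its rank is at most $m\ell^{1/16}$. It commutes with translations by $Z$, so its diagonal is constant on each fibre, and each fibre has $N/m$ points. Since $\Pi$ is positive semidefinite, all its entries are at most $m^2\ell^{1/16}/N$.

For $|A|\le N\ell^{-1/8}$ and large $\ell$, this gives
$$\|\Pi\mathbf 1_A\|^2\le|A|^2m^2\ell^{1/16}/N\le|A|\,m^2\ell^{-1/16}\le|A|/2.$$
The number of edges leaving $A$ is the Laplacian form of $\mathbf 1_A$. It is at least $\mu(|A|-\|\Pi\mathbf 1_A\|^2)\ge\mu|A|/2$. Take $\beta=\mu/2$. □

**Proof of Lemma 6** If $t=0$ the sum is empty, so let $t>0$. Put $h=\sqrt{2\log(1/\theta)}\ge1$.

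Consider a pair with $K(x,y)\le\theta$. Under the density $\phi_{(x+y)/2}^2$, the variable
$$\log\frac{\phi_y(z)}{\phi_x(z)}=4t\Big\langle z-\frac{x+y}2,\ y-x\Big\rangle$$
is a centred Gaussian with variance $2t\|x-y\|^2\ge h^2$. It is therefore at most $-h^2=\log\theta^2$ with probability at least
$$\mathbb P[\mathcal N(0,1)\ge h]\ge\frac{h}{1+h^2}\cdot\frac{e^{-h^2/2}}{\sqrt{2\pi}}\ge\frac\theta L.$$
By (2), this means that
$$\frac\theta LK(x,y)\le\int\phi_x\phi_y\,\mathbf 1[\phi_y\le\theta^2\phi_x].\tag{9}$$

Let $\Psi=\sum_{y\in T}\phi_y-\max_{y\in T}\phi_y$. Separating the largest term shows that, pointwise,
$$\sum_{y\in T}\phi_y\,\mathbf 1[\phi_y\le\theta^2\phi_x]\le\theta^2\phi_x+\Psi.$$
For every $y\in T$ we have $\sum_{y'\ne y}\phi_{y'}\ge\Psi$. Hence $\Psi^2\le\sum_{y\ne y'}\phi_y\phi_{y'}$, and so $\int\Psi^2\le E_K(T)-k$.

Sum (9) over the pairs in question and apply the Cauchy–Schwarz inequality. We obtain
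$$\frac\theta L\sum_{K(x,y)\le\theta}K(x,y)\le\theta^2k+\int\Psi\sum_{x\in S}\phi_x\le\theta^2k+\sqrt{E_K(S)\,(E_K(T)-k)}.$$
The lemma follows from $k\le E_K(S)$ and $\sqrt{ab}\le\theta^2a+b/(4\theta^2)$. □
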